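# Kernel Integrated $R^2$: The Curse of the Response Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel integrated $R^2$ measures dependence by normalizing each kernel feature of the response by its own variance. Its known convergence rate does not involve the dimension $m$ of the response, but it requires a third inverse moment of these variances. We remove this requirement for the Gaussian kernel with median bandwidth and determine what estimation then costs.

For a covariate with finitely many values, we find the minimax risk for all $m$ and $n$, up to a factor polynomial in $m$. It is of order $n^{-1/2}$ in every fixed dimension. However, it has a sharp threshold at $n=(2.2846\ldots)^m$, below which no estimator is uniformly consistent, even if the covariate is a single bit.

For $\beta$-Hölder dependence on a covariate in $[0,1]^d$, we show that (i) the minimax rate in fixed dimension is $n^{-\beta/(\beta+d)}$ up to logarithms, and (ii) constant accuracy takes $\exp(\Theta(md/\beta))$ observations, so the two dimensions multiply. Under global normalization, the estimation error can be bounded independently of $m$.

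## 1 Introduction

A useful measure of dependence should detect many kinds of association and be estimable from a reasonable amount of data. The coefficient of Chatterjee (2021) characterizes both independence and functional dependence of a scalar response. Deb et al. (2020) extended it to general responses with kernels, and Azadkia and Roudaki (2025) replaced its global normalization by a local one. Roudaki et al. (2026) combined these ideas in the *kernel integrated $R^2$*, denoted by $D$, with multivariate responses as a main motivation. They estimate $D$ at the rate $n^{-1/2}+n^{-\beta/d}$, where $d$ is the intrinsic dimension of the covariate and $\beta$ is a Hölder exponent. The dimension of the response does not appear.

This is what one expects from kernel methods. With bounded kernels, the maximum mean discrepancy and the Hilbert-Schmidt independence criterion can be estimated with error $\mathcal O(n^{-1/2})$ uniformly in the dimension, and this rate is optimal (Tolstikhin et al., 2016; Kalinke and Szabó, 2024; Cribeiro-Ramallo et al., 2026). High dimension is known to harm the power of the associated tests, but not the estimation error (Reddi et al., 2014). For Chatterjee-type coefficients, recent work treats the bias caused by the covariate (Azadkia et al., 2025) and efficiency (Dette and Han, 2026). We are not aware of a published lower bound that reflects the local normalization.

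We show that this normalization has an exponential cost, and we compute it. Our **contributions** are as follows.

1. For the Gaussian kernel, we prove that the local variances automatically have weighted inverse moments. This yields risk bounds with no tail or inverse-moment condition on the response.
2. For finite covariates, we determine the minimax risk up to a factor $\mathcal O(m^3)$. It has three regimes, separated by $n\approx 2.28^m$ and $n\approx 12.5^m$.
3. For Hölder dependence, we show that without the inverse-moment condition the optimal exponent is $\beta/(\beta+d)$, already for a scalar response. We also show that the sample complexity is exponential in $md/\beta$.

The proofs build on earlier ideas. Two of the lower bounds are reductions from support size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019). Lemma B.1 is a Gaussian version, with the sharp exponential constant, of the covering lemma of kernel regression (Devroye and Krzyżak, 1989); for indicators of balls, Aldaz (2018) relates the optimal constant to kissing numbers. Lemma B.2 adapts the classical rank argument for equilateral sets (see Alon, 2009). A centre surrounded by a cloud of well-separated points also appears, in fixed dimension, in a streaming lower bound of Zhang (2026).

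The **outline** is as follows. Section 2 fixes notation, and Section 3 recalls $D$ and its known guarantee. Section 4 defines our estimator, and Section 5 states the results. The proofs are in the appendix.

## 2 Notations

**General conventions.** We write $[J]=\{1,\dots,J\}$, and $e_1,\dots,e_m$ for the standard basis of $\mathbb R^m$. The symbols $\lesssim,\gtrsim,\asymp$ and the letters $c,C$ refer to positive constants that depend at most on the parameters $c_0,d,\beta,L$ below. In particular, they never depend on $m$, $n$ or $p$. The minimax risk over a class $\mathcal P$ of laws of $(X,Y)$ is $\inf_{\hat D}\sup_{\mathbb P\in\mathcal P}\mathbb E|\hat D-D|$, where $\hat D$ uses $n\ge10$ i.i.d. observations.

**Kernel moments.** The response $Y$ takes values in $\mathbb R^m$, and $k(y,y')=\exp(-\|y-y'\|^2/2)$. For $y\in\mathbb R^m$ and $t>0$, let
$$\mu_{t,y}(x)=\mathbb E[k^t(Y,y)\mid X=x],\qquad \Phi_t(y)=\mathbb E\,k^t(Y,y),$$
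$$V(y)=\Phi_2(y)-\Phi_1^2(y),\qquad B(y)=\mathbb V(\mu_{1,y}(X))\le V(y).$$

**Rates.** For $-1\le p<1$, let $a_p=2/\sqrt{(1-p)(3+p)}$, and set
$$u_m(n)=\frac{(4/3)^{m/4}}{\sqrt n},\qquad v_m(n)=\min_{0\le p<1}\frac{a_p^m}{n^p}.$$
The function $\log a_p$ is non-negative, increasing and convex, with derivative $\frac{1+p}{(1-p)(3+p)}$.

## 3 Kernel Integrated $R^2$ and Its Known Guarantee

The measure of Roudaki et al. (2026, Definition 1 and Lemma B.1) is
$$D=D(Y,X)=\int\frac{B(y)}{V(y)}\,\mathrm d\mathbb P_Y(y).$$
Their Theorem 2 gives a nearest-neighbour estimator with error $\mathcal O_{\mathbb P}(n^{-1/2}+n^{-\beta/d})$. Besides conditions on the covariate, it requires
$$\int V^{-3}\,\mathrm d\mathbb P_Y<\infty. \tag{1}$$
In place of (1), we only ask that the bandwidth be the median distance, as in their experiments. We treat the bandwidth as given and scale it to one.

**Assumption 1.** The number $1$ is a median of $\|Y-Y'\|$, where $Y'$ is an independent copy of $Y$.

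We consider two kinds of covariates.

**Assumption 2.** $X$ takes finitely many values, each with probability at least $c_0\in(0,1/2]$.

**Assumption 3.** $X$ takes values in a known metric space $(\mathcal X,d_{\mathcal X})$, and

(i) every closed ball of radius $r\le1$ has $\mathbb P_X$-measure at least $c_0r^d$;

(ii) $|\mu_{t,y}(x)-\mu_{t,y}(x')|\le L\,d_{\mathcal X}^\beta(x,x')$ for $t\in\{1,2\}$ and all $x,x',y$.

**Remark 1.**

1. Assumption 3 is Assumption 5(iii)–(iv) of Roudaki et al. (2026), with the mass condition restricted to bounded radii, as it must be.
2. Condition (1) excludes a normal response. If $Y\sim N(0,s^2)$, then $V(y)\le\exp(-y^2/(1+2s^2))$, so (1) fails for $s\ge1/2$. Assumption 1 gives $s\approx1.05$.

## 4 Estimation

We first discretize the covariate. Under Assumption 2, let $\bar X=X$. Under Assumption 3, put $h=n^{-1/(\beta+d)}$, and fix a maximal subset of $\mathcal X$ with pairwise distances above $2h$. Let $\bar X$ be the point of this set nearest to $X$, with ties broken by a fixed order.

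Let $N=\lfloor n/10\rfloor$. From the sample, form five blocks of size $N$, with responses $Y_i^{(1)},\dots,Y_i^{(5)}$ for $i\in[N]$, and a reserve of size $5N$. For $i=1,\dots,N$ in turn, match observation $i$ of block 1 with the first unused reserve observation having the same $\bar X$. Call the matched response $Y_i^{(0)}$, and put
$$\Delta_i^{ab}(y)=\tfrac12\big(k(Y_i^{(a)},y)-k(Y_i^{(b)},y)\big)^2 .$$

**Definition 1 (Matching estimator).** If some match is unavailable, let $\hat D=0$. Otherwise, let
$$\hat B=\frac1N\sum_{i=1}^N(\Delta_i^{12}-\Delta_i^{10}),\qquad \hat V=\frac1N\sum_{i=1}^N\Delta_i^{34},\qquad \hat D=\frac1N\sum_{i=1}^N\frac{\hat B(Y_i^{(5)})}{\hat V(Y_i^{(5)})+1/N}.$$

The variance of $\hat D$ is governed by the function
$$w(z)=\int\frac{(k(z,y)-\Phi_1(y))^2}{V(y)}\,\mathrm d\mathbb P_Y(y).$$
Its bias is governed by inverse moments of $V$, weighted by $B/V$. Both can be bounded without (1). We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P_Y)$.

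**Proposition 1.** *Let Assumption 1 hold.*

*(i) $\|w\|_2\lesssim m^2(4/3)^{m/4}$.*

*(ii) Suppose that $\sup_x\mu_{2,y}(x)\le K\Phi_2^\sigma(y)$ for all $y$, where $K\ge1$ and $\sigma\in(0,1]$. Then, for all $p\in[0,1)$,*
$$\int\frac BV\,V^{-p\sigma}\,\mathrm d\mathbb P_Y\lesssim\frac{Km^2a_p^m}{1-p}.$$

## 5 Minimax Risk

### 5.1 Finite Covariates

Let $R_m(n)$ be the minimax risk over all laws satisfying Assumptions 1 and 2.

**Theorem 1.** *For all $m\ge1$ and $n\ge10$,*
$$\min\{1,\;u_m(n)+v_m(n\log n)\}\;\lesssim\;R_m(n)\;\lesssim\;m^2\big(u_m(n)+v_m(n)\big).$$
*The estimator $\hat D$ attains the upper bound. The lower bound holds, with a universal constant, already when $X$ is a fair coin.*

Once the upper bound is capped at $1$, the two sides differ by a factor $\mathcal O(m^3)$. Indeed, $v_m(n)\le v_m(n\log n)\log n$, and $v_m(n)\le n^{-1/2}$ when $\log n>3m$, by (A.1) below. The theorem therefore determines the exponential order of the risk. Put
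$$\Lambda=\min_{0<p<1}a_p^{1/p}=2.2846\ldots,\qquad \Lambda'=\min_{1/2<p<1}\big((3/4)^{1/4}a_p\big)^{1/(p-1/2)}\approx12.49 .$$
For $n=\lceil\lambda^m\rceil$ and $m\to\infty$, comparing $u_m$ with $v_m$ gives three regimes.

| Sample size | Minimax risk |
|---|---|
| $1<\lambda<\Lambda$ | bounded away from $0$ |
| $\Lambda<\lambda\le\Lambda'$ | $R_m(n)^{1/m}\to\min_{0\le p<1}a_p\lambda^{-p}<1$ |
| $\lambda\ge\Lambda'$ | $R_m(n)^{1/m}\to(4/3)^{1/4}\lambda^{-1/2}$ |

**Remark 2.**

1. In every fixed dimension, $D$ can be estimated at the rate $n^{-1/2}$, whatever the tails of $Y$. The best asymptotic constant is $(4/3)^{m/4}$, up to a factor $\mathcal O(m^2)$.
2. The cost comes from the local normalization. The globally normalized measure of Deb et al. (2020) equals
$$\frac{\mathbb Ek(Y^{(1)},Y^{(0)})-\mathbb Ek(Y^{(1)},Y^{(2)})}{1-\mathbb Ek(Y^{(1)},Y^{(2)})}.$$
Its denominator is at least $1-e^{-1/30}$ by Lemma B.2. Sample means therefore estimate it with error $\mathcal O(n^{-1/2})$, uniformly in $m$.
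3. Informally, the threshold arises as follows. Put the dependence on $X$ near the origin, and spread further mass over $J$ points of a sphere of radius $\sqrt r$. Such a point sees a signal $B\approx e^{-r}$, and its own mass adds about $1/J$ to $V$. For $J\approx e^r$, the measure $D$ thus counts the occupied points. This works while the points affect each other less than the origin affects them, which is the case up to $e^r\approx\Lambda^m$.

### 5.2 Hölder Covariates

Let $\sigma=\beta/(\beta+d)$. For $d\in\mathbb N$ and $0<\beta\le1$, let $R^{\mathrm H}_m(n)$ be the minimax risk over the laws with $X$ uniform on $[0,1]^d$ that satisfy Assumptions 1 and 3(ii). These laws also satisfy Assumption 3(i), with $c_0$ depending on $d$.

**Theorem 2.** *Let $m\ge1$ and $n\ge10$.*

*(i) Under Assumptions 1 and 3, for every $p\in[1/2,1)$,*
$$\mathbb E|\hat D-D|\lesssim m^2\Big(u_m(n)+\frac{a_p^m\,n^{-p\sigma}}{1-p}\Big).$$

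*(ii) $R^{\mathrm H}_m(n)\gtrsim(n\log n)^{-\sigma}$.*

*(iii) There is a $c>0$ such that $R^{\mathrm H}_m(n)\ge c$ whenever $n\le c\exp\big(\frac{md}{32\beta}\big)$.*

Taking $p=1-1/\log n$ gives, with a constant $C_m$ that also depends on $m$,
$$c\,(n\log n)^{-\frac{\beta}{\beta+d}}\le R^{\mathrm H}_m(n)\le C_m\,n^{-\frac{\beta}{\beta+d}}(\log n)^{m/2+1}.$$
For $\beta<d$, this is polynomially slower than $n^{-1/2}+n^{-\beta/d}$. Hence no estimator attains the rate of Roudaki et al. (2026) uniformly once (1) is dropped. This holds even for a scalar response and a known design.

Next, let $n_m^*$ be the sample size needed for a fixed, sufficiently small risk. Part (i) with $p=1/2$ and part (iii) give
$$\frac{d}{32\beta}\le\liminf_{m\to\infty}\frac{\log n_m^*}{m}\le\limsup_{m\to\infty}\frac{\log n^*_m}{m}\le\Big(1+\frac d\beta\Big)\log\frac{16}7 .$$

**Remark 3.** We have not determined the exact constant in the last display, nor the exact power of $\log n$ in the preceding one. Our lower bounds are worst-case statements, so they do not contradict the fixed-law theorem of Roudaki et al. (2026). Each law that we construct has compact support and satisfies (1), with an integral that may grow with $m$ and $n$.

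## A Proofs

Integrals with no measure indicated are taken in $y$ with respect to $\mathbb P_Y$. We use the sets
$$A_j=\{y:2^{-j-1}<V(y)/\Phi_2(y)\le2^{-j}\},\qquad j\ge0 .$$
By Lemma B.2(i), they cover the support of $\mathbb P_Y$.

### A.1 Proof of Proposition 1

*Proof of (i).* Let $w_j$ be the contribution of $A_j$ to the integral defining $w$. Lemma B.2(ii), and Lemma B.2(iii) with $p=0$, give
$$w_j(z)\le\int_{A_j}\frac{k^2(z,y)+\Phi_1^2(y)}{V(y)}\lesssim m^2a_0^m+2^{j}\mathbb P_Y(A_j)\lesssim m^2(4/3)^{m/2}.$$
By Tonelli's theorem, $\mathbb Ew_j(Y)=\mathbb P_Y(A_j)\lesssim m^22^{-j}$. Hence $\|w_j\|_2\lesssim m^2(4/3)^{m/4}2^{-j/2}$. Sum over $j$. ∎

*Proof of (ii).* For a positive random variable $Z$, the Cauchy-Schwarz and Jensen inequalities give
$$(\mathbb EZ)^2\le\mathbb EZ^{2-2p}\,\mathbb EZ^{2p}\le\mathbb EZ^{2-2p}\,(\mathbb EZ^2)^p .$$
Apply this to $Z=k(Y,y)$ conditionally on $X$. It yields $B\le\mathbb E\mu_{1,y}^2(X)\le K\Phi_{2-2p}\Phi_2^{p\sigma}$.

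On $A_j$ with $j\ge1$, we have $\Phi_2\le2\Phi_1^2$. The unconditional inequality and $\Phi_2\le1$ then give
$$B\le V\le2^{1-j}\Phi_1^2\le2^{1-j}\Phi_{2-2p}\Phi_2^{p\sigma}.$$
Since $\Phi_2\le2^{j+1}V$ on $A_j$, for every $j\ge0$ we obtain
$$B\le4K\,2^{-j(1-p)}\,\Phi_{2-2p}\,V^{p\sigma}\quad\text{on }A_j .$$
Integrating Lemma B.2(iii) over $z\sim\mathbb P_Y$ gives $\int_{A_j}\Phi_{2-2p}/V\lesssim m^2a_p^m$. The claim follows from $\sum_j2^{-j(1-p)}\le2/(1-p)$. ∎

### A.2 Proofs of the Upper Bounds

*Upper bound in Theorem 1.* Under Assumption 2, $\mu_{2,y}\le\Phi_2(y)/c_0$, so Proposition 1(ii) applies with $\sigma=1$. Combine Proposition 1 with Lemma B.3 and $(1+NV)^{-1}\le(NV)^{-p}$. This gives
$$\mathbb E|\hat D-D|\lesssim m^2\big(u_m(n)+a_p^mn^{-p}\big),\qquad0\le p\le0.9 .$$
The derivative of $\log a_p$ at $0.9$ exceeds $4$. Thus, if $\log n\le3m$, the minimum defining $v_m(n)$ is attained in $[0,0.9]$. In the remaining case, $\log a_{0.9}<1.2$ gives
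$$a_{0.9}^m\,n^{-0.9}\le n^{-1/2}\qquad(\log n>3m), \tag{A.1}$$
and we take $p=0.9$. ∎

*Proof of Theorem 2(i).* Let $s=\mu_{2,y}(x)\le1$. By Assumption 3(ii), $\mu_{2,y}\ge s/2$ on the ball of radius $(s/(2\max\{L,1\}))^{1/\beta}$ around $x$. Hence $\Phi_2(y)\gtrsim s^{1+d/\beta}$, and Proposition 1(ii) applies with $\sigma=\beta/(\beta+d)$.

Each cell of $\bar X$ contains a ball of radius $h$ and has diameter at most $4h$. Its probability is therefore at least $c_0h^d$, and the last term in Lemma B.3 is $\lesssim n\exp(-cn^\sigma)\lesssim n^{-1/2}$. As above, Lemma B.3 and Proposition 1 give the claimed bound for $\mathbb E|\hat D-D(Y,\bar X)|$.

It remains to bound the discretization error. Let $\bar\mu_y=\mathbb E[k(Y,y)\mid\bar X]$ and $\bar B(y)=\mathbb V(\bar\mu_y)$. Then
$$0\le B-\bar B=\mathbb E(\mu_{1,y}(X)-\bar\mu_y)^2\le\min\{V,\;2L(4h)^\beta\Phi_1\}.$$
Lemma B.2(ii), and Lemma B.2(iii) with $p=1/2$, now give
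$$0\le D-D(Y,\bar X)\lesssim m^2\sum_{j\ge0}\min\{2^{-j},a_{1/2}^mn^{-\sigma}\}\le m^2a_{1/2}^mn^{-p\sigma}\sum_{j\ge0}2^{-j(1-p)}.$$
Since $a_{1/2}\le a_p$, the proof is complete. ∎

### A.3 Proof of the Lower Bound in Theorem 1

Every response law in this section and the next has a *core*. This is a pair of atoms of equal mass at distance $1$, with total mass $s\ge3/4$, such that all other mass is at distance at least $1$ from both. A core guarantees Assumption 1, because
$$\mathbb P(\|Y-Y'\|\le1)\ge s^2>\tfrac12,\qquad\mathbb P(\|Y-Y'\|<1)\le\tfrac{s^2}2+(1-s)^2\le\tfrac12 .$$
In this section, $X$ is uniform on $\{0,1\}$ and all constants are universal.

**Step 1: the parametric bound.** Let $Y=Xe_1$ with probability $(1+\rho)/2$, and $Y=(1-X)e_1$ otherwise. Then $D=\rho^2$. Lemma C.2 with $\rho=1/2$ and $\rho=1/2+1/(4\sqrt n)$ gives $R_m(n)\gtrsim n^{-1/2}$.

As $v_m(n)\le a_{1/2}^mn^{-1/2}$, this proves the theorem for bounded $m$. We now assume that $m$ exceeds a large universal constant, and we put $\ell=m-5$. We write $Z_r$ for a uniform point on the centred sphere of radius $\sqrt r$ in $\operatorname{span}(e_3,\dots,e_m)\cong\mathbb R^{\ell+3}$, and $\mathcal E_\ell(r)$ for its energy as in Lemma B.4.

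**Step 2: the term $u_m$.** Put $r=\ell/3$, $g=e^{-r}$ and $\delta=2(3/4)^{\ell/2}$. Lemma B.4 gives $\mathcal E_\ell(r)\le\delta g$. Let $z=\sqrt{\log(1/\delta)}\,e_2$.

Under $\mathbb P_0$, let $Y=Xe_1$ with probability $7/8$. Otherwise let $Y=z+Z_r$, independently of $X$. Under $\mathbb P_\lambda$, replace this response by $z$ with probability $\lambda\in[\delta,2\delta]$, independently of everything else.

Let $B,V,\Phi_t$ refer to $\mathbb P_0$, and put $s(y)=(k(z,y)-\Phi_1(y))^2$. Under $\mathbb P_\lambda$, the functions $B$ and $V$ become $(1-\lambda)^2B$ and $(1-\lambda)(V+\lambda s)$. The integrand of $D(\mathbb P_\lambda)$ is therefore
$$F_\lambda(y)=\frac{(1-\lambda)B(y)}{V(y)+\lambda s(y)}\in[0,1],$$
which is non-increasing in $\lambda$ for every $y$.

For $y$ on the sphere around $z$, we have $k^2(0,y)=\delta g$, $k^2(e_1,y)=\delta g/e$ and $k^2(z,y)=g$. Hence, for $\delta\le1/4$,
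$$B(y)\asymp\delta g,\qquad V(y)\le\Phi_2(y)\le\delta g,\qquad g/4\le s(y)\le g .$$
On this sphere, it follows that $F_\delta-F_{\delta+t}\gtrsim t/\delta$ for $0\le t\le\delta$. The sphere has mass at least $1/16$ under $\mathbb P_\delta$. Moreover, $\mathbb P_\delta$ and $\mathbb P_{\delta+t}$ are at total variation distance at most $t$. Since $\delta$ is small,
$$D(\mathbb P_\delta)-D(\mathbb P_{\delta+t})\ge c\,t/\delta-t\gtrsim t/\delta .$$
Take $t=\min\{\delta,\sqrt{\delta/n}\}$. Then $n\operatorname{KL}(\mathbb P_{\delta+t}\|\mathbb P_\delta)\le nt^2/(\delta(1-\delta))\le2$. Lemma C.2 gives
$$R_m(n)\gtrsim\min\{1,(n\delta)^{-1/2}\}\asymp\min\{1,u_m(n)\}.$$

**Step 3: the term $v_m$.** By (A.1) and Step 1, we may assume that $\log n\le3m$. With $\tau$ from Lemma B.5, define $\alpha$, $r$, $J$ and $\varepsilon$ by
$$\alpha=\frac\tau{12},\quad e^r=\frac{n\log n}{\alpha^2},\quad J=\big\lfloor\alpha^2\min\{e^r,1/\mathcal E_\ell(r)\}\big\rfloor,\quad\varepsilon=\frac{Je^{-r}}\alpha\le\alpha .$$
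We claim that
$$R_m(n)\gtrsim\min\{1,\;e^{-r}/\mathcal E_\ell(r)\}. \tag{A.2}$$
If $J<3$, the right side is at most $3/n$, and Step 1 applies. So let $J\ge3$. Since $\alpha\le1/12$, we have $\log J\le r\le\alpha^{-1}\log n$. This gives $n\varepsilon\le J/\log J$.

Draw $2J$ independent copies of $Z_r$. In some realization, the sum of $k^2$ over ordered pairs of distinct indices is at most $4J^2\mathcal E_\ell(r)$. Keep the $J$ points with the smallest row sums. These points $y_1,\dots,y_J$ satisfy
$$\sum_{j\ne i}k^2(y_i,y_j)\le4J\mathcal E_\ell(r)\le4\alpha^2\qquad\text{for all }i .$$
For $q\in\mathcal Q_J$, as defined in Lemma B.5, we define a law $\mathbb P_q$. With probability $1-\varepsilon$, let $Y=Xe_1$. Otherwise let $Y=y_j$, where $j\sim q$ is independent of $X$.

All the $y_j$ are equidistant from $0$, and also from $e_1$. Hence the contribution $D_0$ of the core to $D$ does not depend on $q$. Moreover, $B(y_j)=b:=\frac14(1-\varepsilon)^2(1-e^{-1/2})^2e^{-r}$ for all $j$. Thus
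$$D(\mathbb P_q)=D_0+b\sum_{j:q_j>0}\frac{\varepsilon q_j}{V(y_j)} .$$

We show that the sum is close to the support size $S(q)$. On the one hand, $V(y_j)\ge\varepsilon q_j(1-\Phi_1(y_j))^2$ and $\Phi_1(y_j)\le\varepsilon+e^{-r/2}\le2\alpha$. So each summand is at most $1+6\alpha$. On the other hand,
$$V(y_j)\le\Phi_2(y_j)\le\varepsilon q_j+\zeta_j,\qquad\zeta_j=e^{-r}+\varepsilon\sum_{i\ne j}q_ik^2(y_i,y_j).$$
As $q_j\ge1/J$, each summand is at least $1-J\zeta_j/\varepsilon$. Also, $\sum_j\zeta_j\le Je^{-r}+4\alpha^2\varepsilon\le2\alpha\varepsilon$.

The sum is therefore within $6\alpha J=\tau J/2$ of $S(q)$. Lemma B.5 gives $R_m(n)\ge b\tau J/2\gtrsim Je^{-r}$, which proves (A.2).

Finally, Lemma B.4 gives
$$e^{-r}/\mathcal E_\ell(r)\ge\tfrac12\min_{-1\le p<1}a_p^\ell e^{-pr}.$$
For large $m$, we have $r\le4\ell$, so the minimizer satisfies $p\le0.9$. If $p\le0$, the minimum is at least $1$. Otherwise, it is at least $a_{0.9}^{-5}\alpha^2\,v_m(n\log n)$. Together with (A.2) and Step 2, this completes the proof. ∎

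### A.4 Proofs of the Lower Bounds in Theorem 2

*Proof of (ii).* We place the response on a line. The kernel factorizes over coordinates, so it suffices to treat $m=1$. By monotonicity of the risk, we may assume that $n$ is large.

For an integer $M\ge3$, put $H=\lceil M^\beta\rceil$ and $J=M^dH$. Take the smallest $M$ with $J/\log J\ge n$. Then $H\asymp(n\log n)^\sigma$. Consider the $M^d$ periodic tent functions
$$x\mapsto\prod_{i=1}^d\big(1-\operatorname{dist}(Mx_i,\;l_i+M\mathbb Z)\big)_+,\qquad l\in[M]^d .$$
They sum to one, take values in $[0,1]$, and are $\sqrt d\,M$-Lipschitz. Each has mean $M^{-d}$ and second moment $(2/(3M))^d$. List each of them $H$ times, as $\psi_1,\dots,\psi_J$.

Let $T\ge2$, let $\alpha\le1/8$ be a small constant, and let $q\in\mathcal Q_J$. Given $X=x$, let $Y$ equal

- $jT$ with probability $\alpha\psi_j(x)/H$, for $j\in[J]$;
- $jT+1$ with probability $q_j/8$, for $j\in[J]$;
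- $0$ or $1$ with probability $(7/8-\alpha)/2$ each.

Since $\sum_jk(jT,y)\le3$ for every $y$, we have
$$|\mu_{t,y}(x)-\mu_{t,y}(x')|\le\frac{3\alpha}H\min\{1,\sqrt d\,M\|x-x'\|\}\le3\alpha\sqrt d\,\|x-x'\|^\beta .$$
So Assumption 3(ii) holds for small $\alpha$.

Each atom $jT$ has mass $\omega=\alpha/J$. Put $b=\mathbb V(\alpha\psi_j(X)/H)$, which satisfies $bJ\asymp\alpha^2/H$. Now let $T\to\infty$. The kernel values between different pairs $\{jT,jT+1\}$, $0\le j\le J$, tend to zero. By Lemma B.2(i), $V$ at each atom is at least a constant times its mass, hence $\gtrsim\omega$. Therefore, uniformly in $q$, $D$ converges to $b\sum_jf(q_j/8)$, where
$$f(s)=\frac{\omega}{\omega+s/e-(\omega+s/\sqrt e)^2}+\frac{s/e}{\omega/e+s-(\omega/\sqrt e+s)^2}.$$
By the Cauchy-Schwarz inequality, each subtracted square is at most $\omega+s\le1/4$ times the rest of its denominator. Hence
$$f(s)=\frac\omega{\omega+s/e}+\frac{s/e}{\omega/e+s}+\mathcal O(\omega+s).$$
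The main term equals $1$ at $s=0$. It equals $1/e+\mathcal O(\alpha)$ for $s\ge1/(8J)$. Thus, with a universal implied constant,
$$\sum_jf(q_j/8)=J-(1-1/e)\,S(q)+\mathcal O(\alpha J+1).$$
For small $\alpha$, large $n$ and then large $T$, Lemma B.5 applies with $\varepsilon=1/8$ and $\kappa=-(1-1/e)b$. It gives $R_m^{\mathrm H}(n)\gtrsim bJ\asymp(n\log n)^{-\sigma}$. ∎

*Proof of (iii).* For bounded $m$, the claim is vacuous when $c$ is small, so let $m$ be large. Put $\ell_0=\lfloor m/8\rfloor$, $\ell=m-4-\ell_0$ and $r=\ell/3$. Decompose
$$\mathbb R^m=\mathbb Re_1\oplus\mathbb R^{\ell_0}\oplus\mathbb R^{\ell+3}.$$
Let $W$ be uniform on $\{\pm1\}^{\ell_0}$ in the second summand. Let $Z$ be uniform on the sphere of radius $\sqrt r$ in the third. Since $\frac7{16}\log\frac43>\frac18$, Lemma B.4 gives $\mathcal E_\ell(r)\le g:=e^{-\ell_0-r}$ for large $m$.

Fix $\varphi:[0,1]^d\to[0,1]$. Given $X=x$, let $Y$ equal

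- $W$ with probability $\varphi(x)/8$, and $W+e_1$ with probability $(1-\varphi(x))/8$;
- $Z$ with probability $1/8$;
- $me_1$ or $(m+1)e_1$ with probability $3/8$ each.

For $y$ on the sphere, $k^2(W,y)=g$. Hence $V(y)\le\Phi_2(y)\le g$ and $B(y)=g(1-e^{-1/2})^2\,\mathbb V(\varphi(X))/64$. It follows that $D\gtrsim\mathbb V(\varphi(X))$, while $D=0$ for $\varphi\equiv1/2$.

The inequality $\cosh t\le e^{t^2/2}$ gives $\mathbb Ek(W,y)\le e^{-\ell_0/2}$ for every $y\in\mathbb R^m$. As $k^2\le k$, we obtain
$$|\mu_{t,y}(x)-\mu_{t,y}(x')|\le e^{-m/16}\,|\varphi(x)-\varphi(x')|,\qquad t\in\{1,2\}.$$

Let $M=\lfloor(Le^{m/16})^{1/\beta}\rfloor$, and split $[0,1]^d$ into $M^d$ equal cubes $Q$. For independent uniform signs $\xi_Q$, set
$$\varphi(x)=\tfrac12+\xi_Q\,M\operatorname{dist}(x,\partial Q),\qquad x\in Q .$$
Then $|\varphi(x)-\varphi(x')|\le\min\{1,M\|x-x'\|\}\le M^\beta\|x-x'\|^\beta$, so Assumption 3(ii) holds. The variance of $\varphi(X)$ within a cube is a positive constant depending only on $d$. Hence $D\gtrsim1$ for every choice of signs.

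If $n^2\le M^d$, the covariates fall into distinct cubes with probability at least $1/2$. On this event, averaging over the signs gives exactly the sample law for $\varphi\equiv1/2$. The total variation distance is thus at most $1/2$, and Lemma C.2 gives $R_m^{\mathrm H}(n)\gtrsim1$. It remains to note that $M^{d/2}\gtrsim\exp(md/(32\beta))$. ∎

## B Auxiliary Results

**Lemma B.1 (Gaussian covering inequality).** *Let $\nu\ne0$ be a finite measure on $\mathbb R^m$, and let $U(y)=\int k^2(y,y')\,\mathrm d\nu(y')$. For all $z\in\mathbb R^m$ and $p\in[0,1)$,*
$$\int\frac{k^{2-2p}(z,y)}{U(y)}\,\mathrm d\nu(y)\le a_p^m .$$

*Proof.* We may take $z=0$. Let $s=(1-p)/2$, $g(y)=e^{-s\|y\|^2}=k^{1-p}(0,y)$ and $G(y)=e^{-\|y\|^2}$. Their Fourier transforms are $\hat g(\xi)=(\pi/s)^{m/2}e^{-\|\xi\|^2/(4s)}$ and $\hat G(\xi)=\pi^{m/2}e^{-\|\xi\|^2/4}$. Therefore
$$(2\pi)^{-m}\int\hat g^2/\hat G\;\mathrm d\xi=(s(2-s))^{-m/2}=a_p^m .$$
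The function $f=(g/U)\mathbb 1_{\{\|y\|\le T\}}$ is bounded. Put $I=\int fg\,\mathrm d\nu=\int f^2U\,\mathrm d\nu$. Fourier inversion and the Cauchy-Schwarz inequality give
$$I^2\le a_p^m\iint f(y)f(y')\,G(y-y')\,\mathrm d\nu(y)\,\mathrm d\nu(y').$$
Since $2f(y)f(y')\le f^2(y)+f^2(y')$, the double integral is at most $I$. So $I\le a_p^m$. Let $T\to\infty$. ∎

The next lemma passes from second moments to variances.

**Lemma B.2 (Small relative variance is rare).** *Under Assumption 1:*

*(i) $\Phi_1\le e^{-1/30}$ everywhere, and $V>0$ on the support of $\mathbb P_Y$;*

*(ii) $\mathbb P_Y(A_j)\lesssim m^22^{-j}$ for all $j\ge0$;*

*(iii) $\int_{A_j}k^{2-2p}(z,y)/V(y)\,\mathrm d\mathbb P_Y(y)\lesssim m^2a_p^m$ for all $j\ge0$, $z\in\mathbb R^m$ and $p\in[0,1)$.*

*Proof.* (i) We have $\mathbb P(\|Y-y\|<1/2)^2\le\mathbb P(\|Y-Y'\|<1)\le1/2$. Hence
$$\Phi_1(y)\le1-(1-2^{-1/2})(1-e^{-1/8})\le e^{-1/30}.$$
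For $y$ in the support, $k(Y,y)$ exceeds this value with positive probability, so it is not constant.

(ii) Let $j\ge1$, so that $V/\Phi_1^2\le2^{1-j}$ on $A_j$. Suppose that $\mathbb P_Y(A_j)>7200(m+3)^22^{-j}$. Draw $y_1,\dots,y_{m+3}$ independently from $\mathbb P_Y(\cdot\mid A_j)$, and put $\rho_{il}=k(y_i,y_l)/\Phi_1(y_i)$. Then
$$\mathbb E\sum_{i\ne l}(\rho_{il}-1)^2\le\frac{(m+3)^2\,2^{1-j}}{\mathbb P_Y(A_j)}<\frac1{3600}.$$
Fix a realization in which the sum is below $1/3600$. The off-diagonal part of the matrix $(\log\rho_{il})$ then has Frobenius norm below $1/30$. Its diagonal entries are at least $1/30$ by (i). So the matrix is invertible and has rank $m+3$. However,
$$\log\rho_{il}=\langle y_i,y_l\rangle-\tfrac12\|y_l\|^2-\big(\tfrac12\|y_i\|^2+\log\Phi_1(y_i)\big),$$
so its rank is at most $m+2$. This is a contradiction.

(iii) For $y\in A_j$, part (ii) and $\Phi_1^2\le2^{j+1}V$ give
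$$\int_{A_j}k^2(y,y')\,\mathrm d\mathbb P_Y(y')\le2V(y)+2\Phi_1^2(y)\,\mathbb P_Y(A_j)\lesssim m^2V(y).$$
Apply Lemma B.1 to the restriction of $\mathbb P_Y$ to $A_j$. ∎

**Lemma B.3 (Risk of the matching estimator).** *Let Assumption 1 hold, and let $\pi_l$ be the probabilities of the values of $\bar X$. Then*
$$\mathbb E|\hat D-D(Y,\bar X)|\lesssim\frac{\|w\|_2}{\sqrt N}+\int\frac{B}{V(1+NV)}+\sum_le^{-N\pi_l}.$$

*Proof.* Let $n_l$ and $n_l'$ count the value $l$ in block 1 and in the reserve. Then
$$\mathbb P(n_l>n_l')\le\mathbb E\,2^{n_l-n_l'}=(1+\pi_l)^N(1-\pi_l/2)^{5N}\le e^{-N\pi_l}.$$
If the matching fails, the error is at most $1$. At the price of the last term, we may therefore assume that the reserve is infinite. The pairs $(Y_i^{(1)},Y_i^{(0)})$ are then i.i.d., with entries that are conditionally i.i.d. given $\bar X$.

Drop the index $i$, and put $\Gamma=\Delta^{12}-\Delta^{10}$. Then $\mathbb E\Gamma(y)=\bar B(y):=\mathbb V(\mathbb E[k(Y,y)\mid\bar X])\le B(y)$ and $\mathbb E\Delta^{34}=V$. Since $0\le\Delta^{ab}\le1/2$, we also have $\mathbb E\Gamma^2\le V$. Bounding $\Delta^{ab}$ by the sum of the two centred squares gives
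$$\int\Delta^{ab}/V\le w(Y^{(a)})+w(Y^{(b)}). \tag{B.1}$$

Let $\hat Q=(\hat V+1/N)^{-1}$. Fix $y$, let $b_1,b_2,\dots$ be i.i.d. copies of $\Delta^{34}(y)$, and let $\Sigma_j=b_1+\dots+b_j$. With $0/0=0$, exchangeability gives
$$\mathbb E\frac V{1+\Sigma_N}\le\mathbb E\frac{b_{N+1}}{\Sigma_{N+1}}\le\frac1{N},\qquad\mathbb E\frac{V^2}{(1+\Sigma_N)^2}\le4\,\mathbb E\frac{b_{N+1}b_{N+2}}{\Sigma_{N+2}^2}\le\frac4{N^2}.$$
Thus $\mathbb E\hat Q\le1/V$ and $\mathbb E\hat Q^2\le\min\{4/V^2,N^2\}\le2N/V$.

The functions $\hat B$ and $\hat Q$ and block 5 are mutually independent. Conditioning on $\hat B$ and $\hat Q$ gives
$$\mathbb E\Big(\hat D-\int\hat B\hat Q\Big)^2\le\frac1N\int\Big(V^2+\frac VN\Big)\mathbb E\hat Q^2\le\frac6N .$$
Next, condition on $\hat Q$, and use $\mathbb E[\hat Q(y)\hat Q(y')]\le4/(V(y)V(y'))$ and (B.1). This gives
$$\mathbb E\Big(\int(\hat B-\bar B)\hat Q\Big)^2\le\frac1N\mathbb E\Big(\int\Gamma\hat Q\Big)^2\le\frac4N\mathbb E\Big(\int\frac{|\Gamma|}V\Big)^2\lesssim\frac{\|w\|_2^2}N .$$

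Finally, let $V_N=V+1/N$, and write
$$\hat Q=\frac1{V_N}-\frac{\hat V-V}{V_N^2}+\varrho .$$
By convexity, $\varrho\ge0$. Taking expectations gives $\mathbb E\varrho\le\frac1V-\frac1{V_N}=\frac1{V(1+NV)}$. Since $\bar B/V_N^2\le1/V$, (B.1) shows that $\int\bar B(\hat V-V)/V_N^2$ has second moment at most $4\|w\|_2^2/N$. Hence
$$\mathbb E\Big|\int\bar B\Big(\hat Q-\frac1V\Big)\Big|\le\frac{2\|w\|_2}{\sqrt N}+2\int\frac B{V(1+NV)} .$$
Combine the three bounds, using $\|w\|_2\ge\mathbb Ew(Y)=1$. ∎

**Lemma B.4 (Energy of a sphere).** *Let $\ell\ge1$, and let $Z,Z'$ be independent and uniform on a sphere of radius $\sqrt r$ in $\mathbb R^{\ell+3}$. Then*
$$\mathcal E_\ell(r):=\mathbb E\,k^2(Z,Z')\le2e^{-r}\max_{-1\le p<1}e^{pr}a_p^{-\ell}.$$
*In particular, $\mathcal E_\ell(\ell/3)\le2e^{-\ell/3}(3/4)^{\ell/2}$.*

*Proof.* The cosine $t$ of the angle between the two radii has density $c_\ell(1-t^2)^{\ell/2}$, where $c_\ell\le\sqrt{(\ell+2)/(2\pi)}$. So $\mathcal E_\ell(r)=c_\ell\int_{-1}^1e^{f(t)}\mathrm dt$, with
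$$f(t)=-2r(1-t)+\tfrac\ell2\log(1-t^2).$$
Since $f''\le-\ell$, the integral is at most $\sqrt{2\pi/\ell}\,e^{\max f}$. The maximum is attained in $[0,1)$, and substituting $t=(1+p)/2$ gives the bound. For $r=\ell/3$, the maximizer is $p=0$. ∎

**Lemma B.5 (Reduction from support size).** *Let $\mathcal Q_J$ be the set of probability vectors on $[J]$ whose non-zero entries are at least $1/J$. Let $S(q)$ be the number of non-zero entries of $q$. There is a universal $\tau\in(0,1]$ with the following property.*

*Let $J\ge3$ and $n\varepsilon\le J/\log J$, and let $\mathbb P_q=(1-\varepsilon)\mathbb Q_0+\varepsilon\sum_jq_j\mathbb Q_j$ for fixed laws $\mathbb Q_0,\dots,\mathbb Q_J$. Suppose that, for some $D_0$ and some $\kappa\ne0$,*
$$|D(\mathbb P_q)-D_0-\kappa S(q)|\le|\kappa|\tau J/2\qquad\text{for all }q\in\mathcal Q_J .$$
*Then the minimax risk over $\{\mathbb P_q:q\in\mathcal Q_J\}$ is at least $|\kappa|\tau J/2$.*

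*Proof.* Any estimator $\tilde D$ of $D$ yields the estimator $(\tilde D-D_0)/\kappa$ of $S(q)$. It therefore suffices to show that every estimator of $S(q)$ from $n$ draws of $\mathbb P_q$ has worst-case mean absolute error $E\ge\tau J$.

Let $t=\lceil2J/\log J\rceil$, and take $t$ draws from a law on $\mathbb N$ as in Theorem C.1. Give the observed symbols distinct, uniformly random labels in $[J]$. The result is a sample from a random $q\in\mathcal Q_J$ with the same support size.

Among $n$ draws of $\mathbb P_q$, the number that use $q$ is $\operatorname{Bin}(n,\varepsilon)$. By Markov's inequality, it is at most $t$ with probability at least $1/2$. We can simulate the sample conditioned on this event, and so estimate the support size with mean absolute error at most $2E$.

Averaging over the auxiliary randomness and clipping to $[0,J]$ do not increase the error. Rounding to an integer at most doubles it. The resulting estimator has normalized mean squared error at most $4E/J$. By Theorem C.1 and the choice of $t$, this is bounded below by a universal constant. ∎

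## C External Results

**Theorem C.1 (Support size; Wu and Yang, 2019, lower bound in Theorem 1).** *There is a universal $C$ such that the following holds for all integers $J,t\ge2$. For every integer-valued estimator $\hat S$ based on $t$ i.i.d. draws,*
$$\sup_q\mathbb E\Big(\frac{\hat S-S(q)}J\Big)^2\ge\exp\Big(-C\max\Big\{\sqrt{\frac{t\log J}J},\;\frac tJ,\;1\Big\}\Big).$$
*The supremum is over the laws $q$ on $\mathbb N$ whose non-zero masses are at least $1/J$.*

**Lemma C.2 (Le Cam's method; Tsybakov, 2009, Chapter 2).** *Let $\mathbb P_0\in\mathcal P$, and let $\Pi$ be a prior on $\mathcal P$ under which $|D(\mathbb P)-D(\mathbb P_0)|\ge s$ almost surely. Let $\mathbb M=\int\mathbb P^{\otimes n}\,\mathrm d\Pi(\mathbb P)$. Then the minimax risk over $\mathcal P$ is at least*
$$\frac s4\big(1-\operatorname{TV}(\mathbb M,\mathbb P_0^{\otimes n})\big)\ge\frac s8\exp\big(-\operatorname{KL}(\mathbb M\,\|\,\mathbb P_0^{\otimes n})\big).$$
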